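# Moment Bounds for Uncorrelated Nonnegative Random Variables: Closed Forms, Approximation and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best upper bound on $P(X\in S)$ when the $m$ coordinates of $X$ are nonnegative and uncorrelated, with given positive means and variances. For a box $S$, we find the bound in closed form. For a polyhedron, we show that it is NP-hard to compute, but can be approximated in polynomial time within an absolute constant. The constant we obtain is large, but it is independent of the dimension and the data. For a union of polynomially many polytopes, approximation within $m^{1-\epsilon}$ is NP-hard. If each coordinate may be correlated with one other, it is NP-hard to decide whether the bound for a single polytope is zero. For uncorrelated stocks, we also find the optimal upper bound for a call on the minimum, and a constant factor approximation for basket and spread options.

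## 1 Introduction

Popescu and Bertsimas [14] give two optimal bounds on the probability of a convex set. The Markov bound uses nonnegativity and the mean. The Chebyshev bound uses the mean and the covariance matrix. They also show that using all this information at once leads to an NP-hard problem.

Their hardness theorem holds already for a linear objective, whose expectation is determined by the data. The difficulty it identifies is therefore that of deciding whether any nonnegative vector has the given moments. This difficulty is absent for uncorrelated variables, since independent gamma variables match any positive means and variances. We ask what remains.

**(Q1)** *What is the optimal tail inequality for uncorrelated nonnegative random variables?*

**(Q2)** *For such variables, can the optimal bound for a convex set, or for an option, be computed or approximated efficiently?*

**The problem.** Given $M_i>0$, $\sigma_i^2>0$ and a payoff $\phi\ge0$, let

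$$
Z(\phi)=\sup\big\{E[\phi(X)]:\ X\ge0,\ E[X]=M,\ \mathrm{Cov}(X)=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)\big\}.
$$

We call $\phi$ *truncated concave* if it is continuous and concave on a closed convex set $S\subseteq R^m_+$, and zero outside $S$. The indicator $\chi_S$ is one example.

**Probability.** The multivariate Chebyshev bound is due to Marshall and Olkin [10], and the Markov bound for tails to Marshall [9]. See also Bertsimas and Popescu [3]. Second moments of nonnegative vectors are described by completely positive matrices, which are NP-hard to recognize (Dickinson and Gijben [4]). It is customary to relax them to doubly nonnegative matrices; see Zuluaga and Peña [20] and Natarajan, Teo and Zheng [13]. The two cones agree for $m\le3$. We know of no earlier dimension-free guarantee for this relaxation in our problem.

Rujeerapaiboon, Kuhn and Wiesemann [17] compute sharp bounds for products, sums and minima of nonnegative variables with permutation-symmetric moments. Their work covers the symmetric case of **(Q1)**. Ramachandra and Natarajan [15] study related bounds for pairwise independent Bernoulli variables.

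**Finance.** For one stock, the optimal bound on a call is due to Scarf [18] and Lo [8]. For calls on the minimum and puts on the maximum of several stocks, Bertsimas, Doan and Natarajan [2] propose copositive relaxations and test them numerically. These payoffs are truncated concave, as are calls and puts on baskets with weights of either sign.

**Contributions.** After the preliminaries in Section 2, we prove the following.

1. Section 3 answers **(Q1)**. For every box, the optimal bound is the least of the Chebyshev bound, the Markov bounds for the $X_i$, and the Markov bounds for the products $X_iX_j$. We deduce the optimal bound for a call on the minimum.

2. Sections 4.1 and 4.2 contain the main result. For truncated concave payoffs, the doubly nonnegative relaxation exceeds $Z(\phi)$ by at most an absolute factor. For rational polyhedral data, $Z(\phi)$ can be approximated within an absolute factor in polynomial time.

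3. Section 4.3 shows that exact computation is NP-hard. Unless $P=NP$, constant factor approximation is impossible for unions of polytopes, and also for covariance matrices with $2\times2$ diagonal blocks.

## 2 Feasibility and Complete Positivity

In all proofs we divide $X_i$ by $M_i$. The means become 1 and the variances become $v_i=\sigma_i^2/M_i^2$. Let $V=\mathrm{diag}(v_1,\dots,v_m)$. Write $\hat x=(1,x)$, with coordinates numbered $0,\dots,m$. With $e$ the vector of ones, the moment conditions read

$$
E[\hat X\hat X']=\Sigma:=ee'+\mathrm{diag}(0,V).
$$

For a measure $\nu$ on $R^m_+$, put $B(\nu)=\int\hat x\hat x'\,d\nu$. Finitely many integrals can always be matched by a finitely supported measure (Richter [16]), so we optimize over such measures only.

A matrix is *completely positive* if it is a sum of matrices $uu'$ with $u\ge0$. It is *doubly nonnegative* if it is positive semidefinite and has nonnegative entries. These matrices form closed convex cones $\mathcal{CP}\subseteq\mathcal{DN}$.

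**Result 1 (Maxfield and Minc [11])** *A doubly nonnegative matrix of order at most four is completely positive.*

The relaxed bound is

$$
Z^\circ(\phi)=\sup\Big\{\int\phi\,d\nu:\ \Sigma-B(\nu)\in\mathcal{DN}\Big\}\ \ge\ Z(\phi).
$$

We think of $\nu$ as the part of the distribution on which the payoff is earned. The next two lemmas construct the remaining part.

**Lemma 1** *If $\phi\ge0$ and $\Sigma-B(\nu)\in\mathcal{CP}$, then $Z(\phi)\ge\int\phi\,d\nu$.*

**Proof:** The matrices $B(\mu)$ form a convex cone with closure $\mathcal{CP}$, so this cone contains the interior of $\mathcal{CP}$. A nonzero quadratic that is nonnegative on $R^m_+$ has positive expectation under a product of gamma distributions. Hence $\Sigma$ is interior to $\mathcal{CP}$.

For $0<\epsilon<1$, the matrix $\epsilon\Sigma+(1-\epsilon)(\Sigma-B(\nu))$ is also interior, and so equals some $B(\mu)$. Then $\mu+(1-\epsilon)\nu$ is a feasible distribution. Let $\epsilon\to0$. □

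**Lemma 2** *Let $A$ be symmetric, with $A_{00}\ge\frac12$. Suppose that $\frac12\le A_{0i}\le1$, $A_{ii}\ge5m$ and $0\le A_{ij}\le1$ for $i,j\ge1$, $i\ne j$. Then $A=B(\mu)$ for a measure $\mu$ on $R^m_+$.*

**Proof:** For $i<j$, put mass $A_{ij}/(16m^2)$ at $4m(e_i+e_j)$. This matches the cross moments and uses mass at most $1/32$. Coordinate $i$ still needs a first moment $a_i\in[1/4,1]$ and a second moment $s_i\ge4m$. Put mass $a_i^2/s_i\le1/(4m)$ at $(s_i/a_i)e_i$. The total mass so far is less than $1/2$. Put the rest at the origin. □

Finally, a direct computation gives $\hat x'\Sigma^{-1}\hat x=1+d^2(x)$, where $d^2(x)=\sum_i(x_i-1)^2/v_i$. Therefore

$$
p\,\hat x\hat x'\preceq\Sigma\quad\Longleftrightarrow\quad p\le\frac1{1+d^2(x)}. \tag{1}
$$

By Jensen's inequality, the left side holds whenever $x$ is the conditional mean of $X$ on an event of probability $p$.

## 3 Closed Form Bounds

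**Theorem 1** *Let $S=\{x:\ a_i\le x_i\le b_i,\ i=1,\dots,m\}$, where $0\le a_i\le b_i$ and $b_i$ may be infinite. For uncorrelated nonnegative random variables with means $M_i$ and variances $\sigma_i^2$,*

$$
\sup P(X\in S)=\min\left\{\frac1{1+d^2},\ \ \min_i\frac{M_i}{a_i},\ \ \min_{i<j}\frac{M_iM_j}{a_ia_j}\right\}, \tag{2}
$$

*where $d^2=\sum_i\mathrm{dist}(M_i,[a_i,b_i])^2/\sigma_i^2$. Terms with a zero denominator are omitted.*

**Proof:** Let $p$ be the right side of (2). It is an upper bound by (1) and by Markov's inequality for $X_i$ and $X_iX_j$.

For the converse, normalize the means and let $x_i$ be the point of $[a_i,b_i]$ nearest to 1. Since $x_i\le\max(a_i,1)$, we have $p\hat x_i\hat x_j\le1$ for $i\ne j$. Together with (1), this shows that $A=\Sigma-p\hat x\hat x'$ is doubly nonnegative. By Lemma 1, it suffices to prove that $A$ is completely positive.

Keep $p$ fixed. Call a list of pairs $(x_i,v_i)$ *good* if the corresponding matrix $A$ is completely positive. Three operations preserve goodness.

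*Appending.* We may append a pair $(1,v)$. Indeed, duplicate coordinate 0 and add $v$ to the new diagonal entry.

*Shrinking.* For $0<\lambda\le1$, we may replace $(x_i,v_i)$ by $(1+\lambda(x_i-1),\lambda^2v_i)$. This is the effect of the nonnegative linear map $u_i\mapsto(1-\lambda)u_0+\lambda u_i$.

*Splitting.* Suppose that $\gamma=1-px_i^2\ge0$, and let $\pi$ be a positive probability vector of length $r$. We may replace $(x_i,v_i)$ by the $r$ pairs $(x_i,v_i/\pi_k)$.

To see this, write $A=E[UU']$ with $U\ge0$, and note that $A_{ii}=\gamma+v_i$. Let $\xi\in R^r_+$ be independent of $U$. It equals the vector of ones with probability $\gamma/A_{ii}$, and $e_k/\pi_k$ with probability $\pi_kv_i/A_{ii}$. Then

$$
E[\xi_k]=1,\qquad A_{ii}E[\xi_k^2]=\gamma+v_i/\pi_k,\qquad A_{ii}E[\xi_k\xi_l]=\gamma\quad(k\ne l).
$$

Replacing $U_i$ by $U_i\xi_1,\dots,U_i\xi_r$ gives the required matrix.

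We now obtain the given list from one of length at most three. By the first operation, we may assume that no $x_i$ equals 1. Order the coordinates so that $x_1\ge x_2\ge\cdots$, and put $\delta_i=(x_i-1)^2/v_i$. Let $I_+=\{i\ge2:x_i>1\}$ and $I_-=\{i:x_i<1\}$. Let $\delta_\pm$ be the sum of the $\delta_i$ over $I_\pm$. Replace the groups $I_+$ and $I_-$, when nonempty, by the single pairs

$$
\big(x_2,\ (x_2-1)^2/\delta_+\big)\qquad\text{and}\qquad\big(0,\ 1/\delta_-\big).
$$

The new list has the same $d^2$, and its matrix has nonnegative off-diagonal entries. It is good by (1) and Result 1.

Since $px_2^2\le px_1x_2\le1$, we may split the first of these pairs, with $\pi_i=\delta_i/\delta_+$ for $i\in I_+$. Shrinking the $i$th resulting pair by $\lambda=(x_i-1)/(x_2-1)$ gives $(x_i,v_i)$. Likewise, split the second pair with $\pi_i=\delta_i/\delta_-$, and shrink by $\lambda=1-x_i$. This recovers the original list. □

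**Applications in probability.** For $m\ge2$ and $\delta_1\ge\dots\ge\delta_m\ge0$, Theorem 1 gives

$$
\sup P\big(X_i\ge(1+\delta_i)M_i\ \ \forall i\big)=\min\left\{\frac1{1+\sum_i\delta_i^2M_i^2/\sigma_i^2},\ \frac1{(1+\delta_1)(1+\delta_2)}\right\}.
$$

When $\delta_1=\delta_2$ and the variances are large, this is the square of the better of the two bounds in [14, Corollary 1].

**Applications in finance.** The following extends the Scarf–Lo bound, which is the case $m=1$.

**Corollary 1** *Let $p(s)$ be the value of (2) for $S=[s,\infty)^m$. For uncorrelated nonnegative stock prices and a strike $k\ge0$,*

$$
\sup E\big[\max(0,\ \min_iX_i-k)\big]=\sup_{s\ge k}\ (s-k)\,p(s).
$$

**Proof:** The left side is at least the right side by Theorem 1. Conversely, suppose the option is exercised with probability $p>0$, and let $s$ be the conditional mean of $\min_iX_i$ on that event. The price is $(s-k)p$. Jensen's inequality gives $ps\le M_i$ and $ps^2\le M_iM_j$ for $i\ne j$. The conditional mean of $X$ lies in $[s,\infty)^m$, so (1) gives the remaining inequality needed for $p\le p(s)$. □

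## 4 Convex Sets. Approximation and Complexity

The extremal distributions above need only one atom in $S$. This fails for general convex sets, even up to a constant factor.

Take $S=\{x\ge0:\sum_ix_i\ge m^2\}$, unit means and $v_i=m^2+5m$. By Lemma 2, we can put mass $1/(2m^2)$ at each point $m^2e_i$, so $Z(\chi_S)\ge1/(2m)$. But every point of $S$ has a coordinate, or a product of two distinct coordinates, of size at least $m^2/2$. No single point can have probability above $2/m^2$.

### 4.1 A Dimension-Free Bound on the Relaxation Gap

**Theorem 2** *For uncorrelated nonnegative random variables and every truncated concave payoff $\phi$,*

$$
Z(\phi)\le Z^\circ(\phi)\le2^{18}Z(\phi).
$$

We first use convexity to reduce to atoms with at most one large coordinate. We then show that a fixed fraction of the resulting measure can be completed to a feasible distribution.

Call a measure $\lambda$ on $R^{m+1}_+$ *admissible* if $\Sigma-\int uu'\,d\lambda\in\mathcal{DN}$. Let $\omega(T)$ be the supremum of the masses of admissible measures on $T$.

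**Lemma 3** *Let $T\subseteq R^{m+1}_+$ be convex, and let $\lambda$ be an admissible measure on $T$ of mass $p>0$. There are a measure $\lambda^*$ on $T$ of mass at least $p/4$ and a set $H\subseteq\{1,\dots,m\}$ such that:*

**(a)** *Every atom of $\lambda^*$ has at most one coordinate larger than $8/\sqrt p$.*

**(b)** *The matrix $B^*=\int uu'\,d\lambda^*$ satisfies $B^*\preceq\Sigma$, and $B^*_{ij}\le66$ for $i\ne j$.*

**(c)** *$\sum_{i\in H}1/v_i\le8$, and $\int(u_j-u_0)^2\,d\lambda^*\le65$ for $j\notin H$.*

**Proof:** Let $Y/\sqrt p$ have distribution $\lambda/p$. Then $E[YY']\preceq\Sigma$, and $E[Y_iY_j]\le1$ for $i\ne j$. We obtain $\lambda^*$ by discarding some mass and replacing other portions by their barycenters. This keeps the support in $T$ and preserves the semidefinite inequality.

Consider the functions $h$ of $Y$ with $0\le h\le1$ and $E[h]=1/2$. Suppose one of them satisfies $E[hY_i]\le2$ for all $i$. Then a single atom of mass $p/2$ at $2E[hY]/\sqrt p$ suffices, with $H=\emptyset$.

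Otherwise, the minimax theorem gives a probability vector $\pi$ on $\{0,\dots,m\}$ such that $E[h\,\pi'Y]>2$ for all these $h$. In particular, $P(\pi'Y>4)>1/2$. Put $R=\sum_{i\ne j}\pi_i\pi_jY_iY_j$. Then

$$
E[R]\le1,\qquad(\pi'Y)^2\le(\pi'Y)\max_i\pi_iY_i+R.
$$

If $\pi'Y>4$ and $\max_i\pi_iY_i<2$, then $R>8$. Hence the event $\{\max_i\pi_iY_i\ge2\}$ has probability at least $3/8$.

Partition this event into cells $A_{ik}$, $k\ge1$, on which $2^k\le\pi_iY_i<2^{k+1}$. We call $i$ the index of the cell. Keep the nonempty cells with

$$
P(A_{ik})\ge\pi_i2^{-k}/8.
$$

The other cells have total probability at most $1/8$. For each retained cell $A=A_{ik}$, let $y=E[Y\mid A]$, and give $\lambda^*$ an atom of mass $pP(A)$ at $y/\sqrt p$. For $j\ne i$,

$$
y_j\le\pi_i2^{-k}E[Y_iY_j\mid A]\le8,\qquad y_iy_j\le2E[Y_iY_j\mid A].
$$

This proves (a). The cells of index $i$ or $j$ contribute at most 2 to $B^*_{ij}$, and the others at most 64. This proves (b).

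If $i\ge1$ is the index of a retained cell, then

$$
1+v_i\ge E[Y_i^2]\ge\frac{\pi_i2^{-k}}8\Big(\frac{2^k}{\pi_i}\Big)^2\ge\frac1{4\pi_i}.
$$

Let $H$ consist of those indices for which also $v_i\ge1$. Then $1/v_i\le8\pi_i$ on $H$.

Now let $j\ge1$ be outside $H$. If $v_j<1$, the integral in (c) is at most $v_j$, because $B^*\preceq\Sigma$. Otherwise no retained cell has index $j$, and the integral is at most $B^*_{jj}+B^*_{00}\le65$. □

For the next two lemmas we use centered coordinates $z_0=u_0$ and $z_i=u_i-u_0$. The orthant becomes

$$
\mathcal K=\{z:\ z_0\ge0,\ z_i\ge-z_0,\ i=1,\dots,m\},
$$

and $\Sigma$ becomes $\bar\Sigma=\mathrm{diag}(1,V)$. The cone $\mathcal{CP}$ becomes the cone $\mathcal C$ generated by the matrices $zz'$ with $z\in\mathcal K$. It contains every nonnegative diagonal matrix.

We use two facts about determinantal sampling. Here $L_J$ denotes a principal submatrix, and its inverse is padded with zeros.

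**Result 2 (see [7], and Mutný, Dereziński and Krause [12])** *Let $L\succ0$. The probabilities $\det L_J/\det(I+L)$ define a random subset $J$ of $\{1,\dots,m\}$. With $K=I-(I+L)^{-1}$,*

$$
P(J_0\subseteq J)=\det K_{J_0}\ \text{ for every }J_0,\qquad E[L_J^{-1}]=(I+L)^{-1}.
$$

**Lemma 4** *If $0\preceq G\preceq V$ and $G_{ii}\le1$ for all $i$, then $19\bar\Sigma-\mathrm{diag}(0,G)\in\mathcal C$.*

**Proof:** We may assume that $v_i\ge1$ for all $i$. Indeed, if $v_i<1$, multiplying $z_i$ by $v_i^{-1/2}$ preserves the hypotheses, and the inverse map sends $\mathcal K$ into itself.

Put $w_i=v_i+1$, $\theta_i=v_i/w_i$ and $W=V+I$. Define

$$
N=W^{-1}(W-G)W^{-1},\qquad Q=N^{-1}-V,\qquad L=V^{-1/2}QV^{-1/2}.
$$

Since $0\prec N\preceq W^{-1}$, we have $Q\succeq I$. Also $(I+L)^{-1}=V^{1/2}NV^{1/2}$. Draw $J$ as in Result 2, and let $R=Q_J^{-1}$. Then $0\preceq R\preceq I$ and $E[R]=N$. For $i\ne j$,

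$$
w_iK_{ii}=1+\theta_iG_{ii}\le2,\qquad w_iw_jK_{ij}^2=\theta_i\theta_jG_{ij}^2,\qquad w_iw_jN_{ij}=-G_{ij}. \tag{3}
$$

Given $J$, we construct random signs by Krivine's sine method [6]. The matrix $R^0=R-\mathrm{diag}(R)$ has operator norm at most 1. So do its entrywise powers, by Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$. The matrix with entries $\sin(\pi R^0_{ij}/4)$ therefore has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix. Let $\zeta$ be the sign vector of a centered Gaussian vector with this correlation matrix. By the arcsine formula,

$$
E[\zeta_i\mid J]=0,\qquad E[\zeta_i\zeta_j\mid J]=R_{ij}/2\quad(i\ne j).
$$

Let $\xi_i=w_i(1+\zeta_i)$ for $i\in J$, and $\xi_i=0$ otherwise. Then $\xi\ge0$. By (3), $E[\xi_i]\le2$ and $E[\xi_i^2]=2w_iE[\xi_i]\le8v_i$. Moreover, for $i\ne j$,

$$
\mathrm{Cov}(\xi_i,\xi_j)=w_iw_j\big(-K_{ij}^2+N_{ij}/2\big)=-\theta_i\theta_jG_{ij}^2-G_{ij}/2.
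$$

The random vector $(2,\xi-E[\xi])$ lies in $\mathcal K$, so $\mathrm{diag}(4,\mathrm{Cov}(\xi))\in\mathcal C$. Add to this matrix

$$
\sum_{1\le i<j\le m}\frac{\theta_i\theta_jG_{ij}^2}{v_iv_j}(v_ie_i+v_je_j)(v_ie_i+v_je_j)'\ \in\ \mathcal C.
$$

This cancels the terms $-\theta_i\theta_jG_{ij}^2$. Since $GV^{-1}G\preceq G$, it increases the $i$th diagonal entry by at most $v_i(GV^{-1}G)_{ii}\le v_i$.

Twice the sum has the same off-diagonal entries as $19\bar\Sigma-\mathrm{diag}(0,G)$. Its entry in position $(0,0)$ is 8, and its $i$th diagonal entry is at most $18v_i\le19v_i-G_{ii}$. Adding a nonnegative diagonal matrix completes the proof. □

The next lemma allows the large diagonal entries left by Lemma 3.

**Lemma 5** *Let $0\preceq B\preceq\bar\Sigma$, and let $H\subseteq\{1,\dots,m\}$ satisfy $\sum_{i\in H}1/v_i\le8$. Suppose that all entries of $B$, except possibly $B_{ii}$ for $i\in H$, have absolute value at most 1. Then $380\bar\Sigma-B\in\mathcal C$.*

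**Proof:** Write

$$
B=\begin{bmatrix}B_{00}&b'\\ b&A\end{bmatrix}.
$$

Since $bb'\preceq B_{00}A\preceq V$, we have $\|V^{-1/2}b\|\le1$. Let $D$ be the coordinate projection onto $H$, and put

$$
F=(I-D/2)\,(A-\mathrm{diag}(A))\,D.
$$

The columns of $F$ outside $H$ vanish. Also $|F_{ij}|\le1$, $\|V^{-1/2}FV^{-1/2}\|\le1$, and

$$
A-F-F'=(I-D)A(I-D)+D\,\mathrm{diag}(A).
$$

For $i\in H$, the vector $z^i=(1,\ v_ie_i-Fe_i)$ belongs to $\mathcal K$. Thus $\mathcal C$ contains

$$
C_1=\sum_{i\in H}\frac{z^i(z^i)'}{v_i}=\begin{bmatrix}\sum_{i\in H}1/v_i&g'\\ g&DV-F-F'+FV^{-1}F'\end{bmatrix},
$$

where $g=(I-FV^{-1})\sum_{i\in H}e_i$. We have $|g_j|\le9$ and $\|V^{-1/2}g\|\le2\sqrt8$.

Put $c=b+g$, so that $|c_j|\le10$ and $\|V^{-1/2}c\|\le7$. The vector $z=(10,-c)$ lies in $\mathcal K$, and $C_2=zz'/10$ lies in $\mathcal C$. Adding up,

$$
B+C_1+C_2=\mathrm{diag}(\alpha,\ \Delta+G).
$$

Here $\alpha\le19$, the matrix $\Delta=D\,\mathrm{diag}(A)+DV\preceq2V$ is diagonal, and

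$$
G=(I-D)A(I-D)+FV^{-1}F'+cc'/10.
$$

We have $0\preceq G\preceq7V$ and $G_{jj}\le1+8+10=19$. Lemma 4, applied to $G/19$, gives $361\bar\Sigma-\mathrm{diag}(0,G)\in\mathcal C$. Add $C_1$, $C_2$ and the nonnegative diagonal matrix $19\bar\Sigma-\mathrm{diag}(\alpha,\Delta)$. The sum is $380\bar\Sigma-B$. □

**Proof of Theorem 2:** Let

$$
T_\phi=\{s\hat x:\ s>0,\ x\in S,\ s^2\phi(x)\ge1\}.
$$

This set is convex, because $s\phi(x)$ is a concave function of $s\hat x$ and $1/s$ is convex.

An atom of mass $a$ at $x$, with $\phi(x)>0$, has the same moment matrix as an atom of mass $a\phi(x)$ at $\phi(x)^{-1/2}\hat x\in T_\phi$. Conversely, an atom of mass $a$ at $s\hat x\in T_\phi$ has the same moment matrix as an atom of mass $as^2$ at $x$, which earns at least $a$. Hence $Z^\circ(\phi)=\omega(T_\phi)$.

Apply Lemma 3 to an admissible measure of mass $p$ on $T_\phi$. In centered coordinates, the off-diagonal entries of $B^*$ become

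$$
B^*_{0i}-B^*_{00}\qquad\text{and}\qquad B^*_{ij}-B^*_{0i}-B^*_{0j}+B^*_{00}.
$$

They have absolute value at most 132. By Lemma 3(b) and (c), the centered matrix divided by 132 satisfies the hypotheses of Lemma 5. Therefore

$$
\Sigma-\frac{B^*}{132\cdot380}\in\mathcal{CP}.
$$

Convert $\lambda^*$ back to a measure on $S$ and apply Lemma 1. We obtain $Z(\phi)\ge p/(4\cdot132\cdot380)\ge2^{-18}p$. □

### 4.2 A Polynomial Time Algorithm

Theorem 2 is not yet an algorithm, since $Z^\circ$ still involves an unknown measure on $S$. Lemma 3(a) lets us restrict that measure to polynomially many convex pieces.

**Theorem 3** *Let the variables be uncorrelated and nonnegative, with rational means and variances. Let $S\subseteq R^m_+$ be a polyhedron given by rational inequalities. Suppose that $\phi\ge0$ vanishes outside $S$, and on $S$ is the minimum of finitely many given rational affine functions. One can compute in polynomial time a number $\hat Z$ such that*

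$$
\hat Z\le Z(\phi)\le2^{35}\hat Z.
$$

**Proof:** We first replace $T_\phi$ by a polyhedron. Linear programming either shows that $\phi\equiv0$, in which case we return 0, or finds a point of polynomial bit size where $\phi>0$. Theorem 1, applied to this point, gives a lower bound $\alpha>0$ on $Z^\circ(\phi)$ of polynomial bit size.

Every $\nu$ with $B(\nu)\preceq\Sigma$ has mass at most 1. It also satisfies $\int\phi^2d\nu\le\beta$, where $\beta$ is the second moment of any one of the given affine functions. Choose a polynomially bounded $n$ with $4^n>(1+\beta)\max(1,8/\alpha)$. The points where $\phi\notin[4^{-n},4^n]$ then contribute at most $\alpha/8$ to $\int\phi\,d\nu$.

Let $\Pi$ be the convex hull of the points $(2^k,2^{-k})$, $|k|\le n$, and put

$$
T=\{s\hat x:\ x\in S,\ (s,r)\in\Pi\text{ for some }r\le s\phi(x)\}.
$$

This set is described by linear inequalities in $s\hat x$ and $r$. Since $sr\ge1$ on $\Pi$, we have $T\subseteq T_\phi$. If $4^{-k}\le\phi(x)<4^{1-k}$ with $|k|\le n$, an atom of mass $a$ at $x$ corresponds to one of mass $4^{-k}a\ge a\phi(x)/4$ at $2^k\hat x\in T$. Consequently,

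$$
4^{-n}<Z^\circ(\phi)/8\le\omega(T)\le Z^\circ(\phi)\le4^n. \tag{4}
$$

Let $\kappa$ be the least integer with $4^\kappa\ge\mathrm{tr}\,\Sigma$.

**Algorithm:** For each $p=4^t$, $|t|\le n$, do the following.

1. Put $\ell=8/\sqrt p$. Form the polytopes $T_0=T\cap[0,\ell]^{m+1}$ and
$$
T_{ik}=\{u\in T:\ 2^{k-1}\ell\le u_i\le2^k\ell,\ \ u_j\le\ell\ \ \forall j\ne i\},
$$
for $0\le i\le m$ and $1\le k\le\kappa$. Let $g$ range over the nonempty ones.

2. Solve the following problem to additive accuracy $1/2$:
$$
\begin{aligned}
\text{minimize}\quad&\tau\\
\text{subject to}\quad&a_g\ge0,\quad y_g\in a_gT_g,\quad \textstyle\sum_ga_g=p/8,\\
&\textstyle\sum_k2^k\ell\,(y_{ik})_j\le132,\qquad i\ne j,\\
&\textstyle\sum_gy_gy_g'/a_g\preceq\tau\Sigma.
\end{aligned} \tag{5}
$$
Terms with $a_g=0$ are read as zero. Accept $p$ if the problem is feasible and the computed value is at most $3/2$.

All constraints but the last define a rational polytope of polynomial description length. The last is a linear matrix inequality, by Schur complements. It holds throughout the polytope once $\tau$ exceeds a number of polynomial bit size. We can therefore cap $\tau$ and obtain inner and outer balls of polynomial bit size in the affine hull of the feasible set. The ellipsoid method [5] then performs Step 2 in polynomial time.

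Suppose that $\omega(T)>p$. Apply Lemma 3 to an admissible measure of mass $p$. Since $B^*\preceq\Sigma$, the atoms with a coordinate above $2^\kappa\ell$ have total mass at most $p/64$. Discard them, and scale the rest down to mass $p/8$. By Lemma 3(a), every remaining atom can be assigned to a piece $T_g$ containing it.

Let $a_g$ and $y_g$ be the mass and first moment assigned to $T_g$. On $T_{ik}$ we have $2^k\ell\le2u_i$. Lemma 3(b) and Jensen's inequality show that (5) is feasible with $\tau=1$. Thus $p$ is accepted.

Conversely, if $p$ is accepted, (5) has a solution with $\tau\le2$. Put mass $a_g$ at $y_g/a_g$. Each off-diagonal moment is at most $132+132+\ell^2p/8=272$. Dividing this measure by 272 makes it admissible, so $\omega(T)\ge p/2176$.

By (4), the largest accepted $p$ exists and satisfies $p/2176\le\omega(T)\le4p$. Theorem 2 and (4) now give

$$
\frac p{2176\cdot2^{18}}\le Z(\phi)\le32p.
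$$

Return the left side. □

### 4.3 The Complexity of Sharper and More General Bounds

**Theorem 4** *Consider the tight upper bound on $P(X\in S)$ for $m$ nonnegative variables, each with mean 1 and variance $6m$.*

**(a)** *If the variables are uncorrelated and $S$ is a polytope, the bound is NP-hard to compute. It has no fully polynomial approximation scheme unless $P=NP$.*

**(b)** *If the variables are uncorrelated and $S$ is a disjoint union of at most $m^2$ polytopes, the bound is NP-hard to approximate within $m^{1-\epsilon}$, for every fixed $\epsilon\in(0,1)$.*

**(c)** *If the covariance matrix is block diagonal with $2\times2$ blocks and $S$ is a polytope, it is NP-hard to distinguish a bound of 0 from a bound of at least $1/2$. This holds even when the moments are known to be feasible.*

**Proof:** We reduce from one-in-three satisfiability, which is NP-complete [19]. Given an instance with $n\ge2$ variables, introduce a coordinate for each literal, and let

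$$
Q=\Big\{z\in R^{2n}_+:\ z_i+z_{\bar i}=1\ \ \forall i,\quad\sum_{l\in C}z_l=1\text{ for every clause }C\Big\}.
$$

We may assume that $Q$ is nonempty. If the instance is satisfiable, $Q$ contains a 0–1 point $z^*$. Otherwise, every $z\in Q$ has a coordinate in $[1/3,2/3]$, for if not, rounding would change each clause sum by less than 1 and give a solution. In the unsatisfiable case, therefore,

$$
\sum_iz_iz_{\bar i}\ge\frac29\quad\text{and}\quad\|z\|^2\le n-\frac49\qquad\forall z\in Q. \tag{6}
$$

**(a)** Choose a prime $q\in[2n,4n]$. Pad vectors of $R^{2n}$ with zeros, so that they are indexed by the field $F_q$. The $q(q-1)$ invertible affine maps $g$ of $F_q$ permute the coordinates, and act transitively on ordered pairs of distinct coordinates. Following Balas's formulation of a convex hull [1], let $S$ consist of the points $(x,(z^g,s_g)_g)$ with

$$
s_g\ge0,\qquad\sum_gs_g=1,\qquad z^g\in s_gQ,\qquad x=64\sum_gg(z^g).
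$$

On $S$ we have $\sum_{i\ne j}x_ix_j=64^2n^2-\|x\|^2$. If the instance is unsatisfiable, (6) and Markov's inequality give

$$
P(X\in S)\le\frac{q(q-1)}{64^2\,(n^2-n+4/9)}.
$$

If it is satisfiable, let $p=q(q-1)/(64^2(n^2-n))\le1/128$. For each $g$, take the point with $s_g=1$ and $z^g=z^*$. Let $\nu$ spread mass $p$ uniformly over these points.

By transitivity, $\int x_ix_j\,d\nu=1$ for $i\ne j$. The other off-diagonal entries of $B(\nu)$ are at most $64p\le1/2$. Its diagonal entries are at most $32\le m$. Lemma 2 applies to $\Sigma-B(\nu)$, so the bound is at least $p$. The two cases differ by a factor of at least $1+4/(9n^2)$.

**(b)** Choose a prime $q\ge n$. Use a coordinate $x_{l,t}$ for each literal $l$ and each $t\in F_q$, so that $m=2nq$. For $\alpha,\beta\in F_q$, let $S_{\alpha\beta}$ consist of the points with

$$
x_{i,\,\alpha+\beta i}=2qz_i,\qquad x_{\bar i,\,\alpha+\beta i}=2qz_{\bar i},\qquad i=1,\dots,n,
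$$

for some $z\in Q$, all other coordinates being zero. These $q^2$ polytopes are disjoint. Let $S$ be their union.

If the instance is satisfiable, put mass $1/(4q^2)$ at the image of $z^*$ in each polytope. The first moments are at most $1/2$, and the diagonal second moments are at most $q$. Coordinates belonging to different variables are used together by exactly one polytope, so their cross moment is at most 1. Distinct coordinates belonging to the same variable have cross moment 0. By Lemma 2, the bound is at least $1/4$.

If the instance is unsatisfiable, (6) gives $\sum_{i,t}x_{i,t}x_{\bar i,t}\ge8q^2/9$ on $S$. This sum has expectation $nq$, so the bound is at most $9n/(8q)$. The two cases differ by a factor of at least $m/(9n^2)$. This exceeds $m^{1-\epsilon}$ for a suitable $q$ polynomial in $n$.

**(c)** Take $m=2n$ and $S=Q$. Prescribe $E[X_iX_{\bar i}]=0$, and let all other pairs be uncorrelated. These moments are feasible by Lemma 2. If the instance is satisfiable, the same lemma completes an atom of mass $1/2$ at $z^*$ to a feasible distribution. Otherwise, since $X_iX_{\bar i}=0$ almost surely, (6) gives $P(X\in S)=0$. □

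## 5 Conclusions

For uncorrelated nonnegative variables, the difficulty of the optimal bound depends on the shape of the event. Boxes have a closed form. Polyhedra admit a constant factor approximation, although exact computation is NP-hard. Unions of polytopes admit no such approximation unless $P=NP$, whereas without nonnegativity they can be handled in polynomial time [14].

We have not optimized the constants in Theorems 2 and 3, and they are too large for numerical use. We leave open the best constant in Theorem 2, and whether the bound for a polyhedron has a polynomial time approximation scheme.
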